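# Clipping Is Optimal: The Exact Many-Device Limit of Peak-Limited Over-the-Air Aggregation and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peak-limited over-the-air federated learning relies on clipping at the devices and linear processing at the server. We prove that, with many devices at a fixed aggregate signal-to-noise ratio (SNR), no other protocol does better. Suppose that $K$ devices hold independent $d$-dimensional Gaussian updates and share $m\le d$ real channel uses. The least normalized error in their sum, over all block codes, nonlinear receivers and feedback strategies, is
$$1-\frac md\Big(\alpha^\star+O(\mathtt{SNR}\cdot K^{-1/6})\Big),$$
where $\alpha^\star$ is the Bussgang gain of an explicit clipper and the implied constant is absolute. At low SNR the peak constraint therefore costs a factor $\pi/2$ in power, although it costs a single device nothing. The proof rests on two general theorems. The first shows that linear receivers without feedback are asymptotically optimal for every set of admissible waveforms, uniformly in the block length. The second is a Gaussian inequality for Minkowski sums, which rules out any gain from coding across symbols. We also treat complex signaling, fading and large bandwidth. Finally, we determine the leading constant of the minimax error in strongly convex cross-device learning. It is attained by an exactly unbiased transceiver with $O(d+m\log m)$ operations.

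## I. Introduction

In federated learning (FL), edge devices (EDs) send model updates to a parameter server (PS), which needs only their sum. Over-the-air computation (AirComp) obtains this sum from the superposition of simultaneous transmissions. Because the updates modulate the transmit amplitude, they can drive a power amplifier beyond its linear range. Bielefeld et al. [2] showed that this happens regularly and that clipping can then harm training.

Jang, Lyu and Yang [1] removed the bias of clipping. Their scheme, AirGC-CD, makes each transmitted coordinate Gaussian with a random sketch, clips it, and divides by the Bussgang gain. They choose the clipping level by minimizing an upper bound on the learning error. This optimizes one architecture and leaves open whether a different one would be better.

There is reason to expect so. A single transmitter can avoid the low-SNR penalty of a peak constraint altogether [3]. Lattice codes can beat uncoded AirComp [4], and feedback increases the capacity of multiple-access channels [5]. We show that these gains all disappear when many devices share a fixed aggregate SNR.

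### A. Related Work and Research Challenges

**C1) A converse that detects the peak constraint.** Under an average power constraint, Nazer and Gastpar [4] proved that uncoded transmission of a Gaussian sum is optimal when $m=d$. Their bounds do not meet under bandwidth mismatch. The bounds for over-the-air estimation [6] and optimization [7] also assume average power and leave logarithmic gaps. Frey et al. [8] treat amplitude constraints, with inner and outer bounds that do not match. These converses bound the mutual information carried by the channel. At low SNR a peak constraint does not change that information to first order, so such arguments cannot detect its cost.

**C2) Optimality beyond scalar nonlinearities.** Raich, Qian and Zhou [9] proved that a soft limiter maximizes the signal-to-noise-and-distortion ratio among memoryless amplitude-limited maps. The scalar optimization below is essentially theirs. Bounded scalar transmissions have also been analyzed for distributed estimation [10], and amplifier nonlinearity for AirComp [11]. These works do not address long codes. A central limit argument at fixed block length is also insufficient, since $m$ and $d$ far exceed $K$ in FL.

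> **Research question.** What is the best accuracy that any peak-limited over-the-air protocol can reach, and does a low-complexity unbiased scheme reach it?

### B. Contributions

- **Linear receivers suffice (Theorem 1).** For arbitrary waveform constraints, we bound the total benefit of nonlinear decoding and feedback by an explicit remainder. The remainder per channel use does not depend on $m$ or $d$.
- **No gain from coding across symbols (Theorem 2).** The best linear-receiver performance is additive over convex per-symbol constraints.
- **Optimality of clipping (Theorem 3).** The optimal number of coordinates delivered per channel use is a Bussgang gain. Corollaries cover fading and $m\gg d$.
- **The minimax constant for learning (Theorem 4).** After $T$ rounds, the optimal squared error is asymptotically $G^2d/(\mu^2KmT\alpha^\star)$ for $\mu$-strongly convex objectives with gradients bounded by $G$.

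The proof of Theorem 1 combines stochastic localization [12] with a leave-one-out argument in the spirit of the cavity method. The proof of Theorem 2 uses a martingale comparison of Hajek's type [13]. Our sketch is a variant of Genz's random butterfly matrices [14].

### C. Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Information is measured in nats, and $x_+=\max(x,0)$. The standard normal density and tail are $\phi$ and $Q$. The map $\mathrm{clip}_\gamma(x)=x\min(1,\gamma/\|x\|)$ is the projection onto the ball of radius $\gamma$.

## II. System Model

**Channel modeling.** Over $m$ real channel uses, the PS receives
$$Y=S+Z,\qquad S=\sum_{k=1}^Ks_k,\qquad Z\sim\mathcal N(0,NI_m).$$
The vector $s_k$ is the waveform of ED $k$ as it arrives, including its channel gain. A *protocol* lets $s_{k,t}$ be any measurable function of the data of ED $k$, a random variable $U$, and the past outputs $Y_1,\dots,Y_{t-1}$. The variable $U$ contains all random seeds, is independent of the data and noise, and is known to everyone. There is no separate digital uplink.

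Every downlink message is a function of $U$ and past outputs. The definition thus includes multi-round schemes and error feedback.

**Peak-power constraint.** For every value of its arguments, ED $k$ must produce $s_k$ in a nonempty compact set $\mathcal C_k\subset\mathbb R^m$. Put $r_k=\max_{s\in\mathcal C_k}\|s\|$.

In the *peak-limited model*, $s_k$ consists of $m/\nu$ symbols in $\mathbb R^\nu$, each of norm at most $h_k>0$. Real signaling is $\nu=1$ and complex signaling is $\nu=2$. For *equal gains*, $h_k^2=P$, we write
$$\mathtt{SNR}=\frac{KP}{\nu N}.$$
For $\nu=1$ this is the SNR used in the analysis of [1].

**Aggregation modeling.** The updates $g_1,\dots,g_K$ are independent $\mathcal N(0,I_d)$ vectors, and $X=\sum_kg_k$. Define
$$D^\star=\inf\frac{\mathbb E\|X-\widehat X(U,Y)\|^2}{Kd},$$
where the infimum is over all protocols and estimators.

**Learning modeling.** Each of $T$ rounds has $m$ channel uses and $K$ fresh EDs, as in cross-device FL. Each ED holds an independent sample $\xi$ from an unknown population and knows its entire loss function $\ell(\cdot;\xi)$. It may compute arbitrarily and hears all earlier channel outputs.

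The losses are defined on a known closed convex set $\mathcal W\subset\mathbb R^d$, on which $\|\nabla\ell\|\le G$. The objective $F=\mathbb E\,\ell(\cdot;\xi)$ is $\mu$-strongly convex and $\beta$-smooth on $\mathcal W$, where $\beta\ge\mu$, and has minimizer $w^\star$. The minimax error is
$$\mathcal R_T=\sup_{\mathcal W}\ \inf_{\text{protocol},\,\widehat w}\ \sup_{\text{losses, population}}\mathbb E\|\widehat w-w^\star\|^2.$$

## III. Proposed Method

### A. Clipping and Power Control

For $z\sim\mathcal N(0,I_\nu)$, let
$$\vartheta(\gamma)=\mathbb E(\|z\|-\gamma)_+,\qquad \alpha(\gamma)=\frac1\nu\,\mathbb E\langle z,\mathrm{clip}_\gamma(z)\rangle.$$
Thus $\alpha$ is the Bussgang gain. Let $a>0$ be the unique solution of
$$\sum_kh_k\,\vartheta(ah_k)=\nu aN,\qquad\text{and put}\quad \gamma_k=ah_k,\quad \lambda_k=\frac{h_k\vartheta(\gamma_k)}{\nu a}.\tag{1}$$
The numbers $\lambda_k$ sum to $N$.

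For $m\le d$, ED $k$ splits the first $m$ coordinates of $g_k$ into symbols and applies $a^{-1}\mathrm{clip}_{\gamma_k}$ to each. The PS outputs $aY$, padded with zeros. Every ED uses its full peak power, so weaker EDs clip harder.

For equal gains, all $\gamma_k$ equal the root $\gamma^\star$ of
$$\vartheta(\gamma^\star)=\gamma^\star/\mathtt{SNR},\qquad\text{and we put}\quad\alpha^\star=\alpha(\gamma^\star).\tag{2}$$
For real signaling, $\vartheta(\gamma)=2(\phi(\gamma)-\gamma Q(\gamma))$ and $\alpha^\star=\operatorname{erf}(\gamma^\star/\sqrt2)$.

### B. Sketching and Debiasing

For non-Gaussian updates we follow the sketch, clip and debias design of [1]. To obtain the exact constant, we use a sketch with orthonormal rows.

**Lemma 1 (Spherical sketch).** *For $m\le d$ there is a random $m\times d$ matrix $\Phi$ with orthonormal rows, each uniform on the unit sphere. If $2^{\lceil\log_2m\rceil}$ divides $d$, it can be chosen so that $\Phi$ and $\Phi^\top$ are applied in $O(d+m\log m)$ operations.*

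Fewer than $2m$ padding zeros ensure the divisibility.

Consider real signaling with equal gains. Let $\zeta$ be $\sqrt d$ times one coordinate of a uniform unit vector. Choose $\gamma>0$ to minimize $\mathbb E(|\zeta|-\gamma)_+^2+\gamma^2/\mathtt{SNR}$, and set $f=\mathrm{clip}_\gamma/\gamma$ and $a_d=\mathbb E[\zeta f(\zeta)]$. For updates with $\|x_k\|\le G$, the encoder and decoder are
$$s_k=\sqrt P\,\frac{\|x_k\|}{G}\,f\!\left(\frac{\sqrt d\,\Phi x_k}{\|x_k\|}\right),\qquad \widehat x=\frac{G\sqrt d}{Kma_d\sqrt P}\,\Phi^\top Y.\tag{3}$$
Here $f$ acts entrywise, and $s_k=0$ if $x_k=0$.

**Proposition 1 (Unbiased aggregation).** *Let $m\le d$ and $\sigma^2=G^2d/(Km\alpha^\star)$.*

1. *For all updates of norm at most $G$, scheme (3) meets the peak constraint and $\mathbb E\widehat x=K^{-1}\sum_kx_k$.*
2. *For i.i.d. updates independent of $\Phi$, we have $\mathbb E\|\widehat x-\mathbb E[\widehat x\mid\Phi]\|^2\le\sigma^2$.*
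3. *Over $n$ rounds with fresh i.i.d. updates, the sketches can be drawn so that the averaged estimate is unbiased for $\mathbb Ex_1$ and has variance at most $(\sigma^2+\epsilon_n)/n$, where $\epsilon_n\to0$. Neither the sketches nor $\epsilon_n$ depend on the law of the updates.*

Appendix A proves both statements.

## IV. Theoretical Analysis

### A. Linear Receivers Suffice

Let $g\sim\mathcal N(0,I_d)$. For compact sets $\mathcal A\subset\mathbb R^d$ and $\mathcal C\subset\mathbb R^m$, define
$$\mathsf w(\mathcal A)=d-\inf_{x_0\in\mathbb R^d}\mathbb E\operatorname{dist}^2(g,\mathcal A+x_0),\qquad \Gamma(\mathcal C,\lambda)=\sup_{A\in\mathbb R^{d\times m}}\big\{\mathsf w(A\mathcal C)-\lambda\|A\|^2\big\}.$$
Then $d-\Gamma(\mathcal C,\lambda)$ is the least error for one ED with an affine receiver, no feedback and noise variance $\lambda$.

**Theorem 1 (Linearization).** *Let $\lambda_1,\dots,\lambda_K>0$ have sum $N$. Put $\rho=\max_kr_k^2/\lambda_k$ and $\delta=\max_k\lambda_k/N$. For all $m$, $d$ and compact sets $\mathcal C_k$,*
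$$d\,(1-D^\star)\le\frac1K\sum_k\Gamma(\mathcal C_k,\lambda_k)+12\rho\,\delta^{1/6}.\tag{4}$$
*If all sets equal $\mathcal C$, with $r_k=r$, then*
$$0\le d\,(1-D^\star)-\Gamma(\mathcal C,N/K)\le12\,\frac{Kr^2}{N}\,K^{-1/6},\tag{5}$$
*and the lower bound needs only affine receivers without feedback.*

See Appendix B for the proof. The sets need not be convex, so the theorem also covers finite constellations and constant-envelope signaling.

### B. Coding Across Symbols

**Theorem 2 (Subadditivity).** *For compact convex sets $\mathcal A_i\subset\mathbb R^d$,*
$$\mathsf w(\mathcal A_1+\dots+\mathcal A_n)\le\sum_i\mathsf w(\mathcal A_i).$$
*Consequently, for compact convex sets $\mathcal B_i\subset\mathbb R^{m_i}$,*
$$\Gamma(\mathcal B_1\times\dots\times\mathcal B_n,\lambda)\le\sum_i\Gamma(\mathcal B_i,\lambda),$$
*with equality if $\sum_im_i\le d$.*

The proof is in Appendix C. For example, the OFDM subcarrier vectors whose continuous-time waveform obeys a peak limit form a compact convex set. With equal gains and $m\le d$, Theorems 1 and 2 show that encoding each OFDM symbol separately, by a convex projection, is asymptotically optimal.

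### C. Optimality of Clipping

**Theorem 3 (Optimal distortion).** *In the peak-limited model with $m\le d$, take $\gamma_k,\lambda_k$ from (1) and $\rho,\delta$ from Theorem 1. Then*
$$0\le d\,(1-D^\star)-\frac mK\sum_k\alpha(\gamma_k)\le12\rho\,\delta^{1/6},$$
*and the scheme of Section III-A gives the lower bound. In particular, for equal gains,*
$$\boxed{\ \alpha^\star\le\frac dm\,(1-D^\star)\le\alpha^\star+12\,\mathtt{SNR}\,K^{-1/6}.\ }\tag{6}$$

As $\mathtt{SNR}\to0$, equation (2) gives $\alpha^\star\sim(2/\pi)\mathtt{SNR}$ for real signaling and $\alpha^\star\sim(\pi/4)\mathtt{SNR}$ for complex signaling. Under an average constraint with the same power, uncoded transmission delivers $\mathtt{SNR}/(1+\mathtt{SNR})$ coordinates per use. The peak constraint therefore costs $1.96$ dB and $1.05$ dB, respectively, when $K$ is large and the SNR is low.

A remainder depending on $K$ is necessary. For $K=1$ and long blocks, separate source and channel coding delivers $(1+o(1))\mathtt{SNR}$ coordinates per use at low SNR.

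**Corollary 1 (Fading).** *Let $h_k^2=\chi_k^2\,\nu N\,\mathtt{SNR}/K$, where the $\chi_k>0$ are i.i.d. with $\mathbb E\chi^2=1$. Suppose that the gains are known to everyone and constant over the block. Almost surely as $K\to\infty$, uniformly in $m\le d$,*
$$\frac dm(1-D^\star)\to\mathbb E\,\alpha(a_\infty\chi),\qquad\text{where}\quad\mathbb E[\chi\,\vartheta(a_\infty\chi)]=\frac{a_\infty}{\mathtt{SNR}}.$$

This includes Rayleigh fading, for which the inverse-gain moment in the bound of [1] is infinite.

**Corollary 2 (Large bandwidth).** *For real signaling with equal gains and $\kappa=m/d\ge16$,*
$$\frac1{1+\frac2\pi\kappa\,\mathtt{SNR}}-12\kappa\,\mathtt{SNR}\,K^{-1/6}\le D^\star\le\frac{\pi}{2\kappa\,\mathtt{SNR}}+O(\kappa^{-5/4}+d^{-1}),$$
*where the implied constant depends only on $\mathtt{SNR}$.*

Let $K,d\to\infty$ and then $\kappa\to\infty$. Repetition under an average constraint gives $1/(1+\kappa\,\mathtt{SNR})$, so the factor $\pi/2$ now appears at every SNR. Appendix D proves Theorem 3 and both corollaries.

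### D. The Optimal Learning Error

**Theorem 4 (Minimax constant).** *For real signaling with equal gains, $d\ge2$ and $m\le d$,*
$$\frac{d-1}{\alpha^\star+12\,\mathtt{SNR}\,K^{-1/6}}\le\liminf_{T\to\infty}\frac{\mu^2KmT}{G^2}\mathcal R_T\le\limsup_{T\to\infty}\frac{\mu^2KmT}{G^2}\mathcal R_T\le\frac d{\alpha^\star}.$$
*Projected stochastic gradient descent with scheme (3) achieves the upper bound.*

The proof is in Appendix E. The ratio of the two bounds tends to one as $K,d\to\infty$ at any relative speed. The converse allows biased compressors, arbitrary local training and any server algorithm. The upper bound makes no Gaussian assumption on the gradients.

## V. Numerical Values

The table evaluates (2) for real signaling. Its last row is the bound on $\frac dm(1-D^\star)$ that sum capacity gives, without feedback, when $m\ll d$.

| $\mathtt{SNR}$ | −10 dB | 0 dB | 10 dB | 20 dB |
|---|---|---|---|---|
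| Clipping ratio $\gamma^\star$ | 0.07 | 0.44 | 1.18 | 1.95 |
| Exact limit $\alpha^\star$ | 0.058 | 0.337 | 0.761 | 0.949 |
| Capacity bound $\ln(1+\mathtt{SNR})$ | 0.095 | 0.693 | 2.398 | 4.615 |

With $\Psi(\gamma)=\gamma/(4(\phi(\gamma)-\gamma Q(\gamma)))$, our ratio is $\Psi^{-1}(\mathtt{SNR}/2)$. The ratio in [1] is $\Psi^{-1}(\mathtt{SNR})$, which minimizes a bound allowing arbitrarily aligned updates. For independent updates, that rule should be evaluated at an SNR 3 dB lower.

## VI. Conclusion

With many devices at a fixed aggregate SNR, clipping and linear reception attain the information-theoretic limit of compressed, peak-limited AirComp. One Bussgang gain determines both the optimal aggregation error and the leading constant of the minimax learning error.

The optimality is asymptotic. The remainder $12\,\mathtt{SNR}\,K^{-1/6}$ is too large to certify it for tens of devices, and we do not claim that the exponent is sharp. Theorem 4 concerns fresh devices and $T\to\infty$, and the batches used in its upper bound may be long.

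## Appendix A: Proofs of Lemma 1 and Proposition 1

**Lemma 1.** The rows of a Haar orthogonal matrix prove existence. For the fast version, it suffices to treat a power of two $m$ dividing $d$, since extra rows can be discarded.

For $m=1$, take a uniform unit row. Otherwise take independent sketches $\Phi',\Phi''$ of size $\frac m2\times\frac d2$ and an independent $p\sim\mathrm{Beta}(d/4,d/4)$. Set
$$\Phi=\begin{bmatrix}\sqrt p\,\Phi'&\sqrt{1-p}\,\Phi''\\-\sqrt{1-p}\,\Phi'&\sqrt p\,\Phi''\end{bmatrix}.$$
Then $\Phi\Phi^\top=I_m$. The two halves of a uniform unit vector have independent uniform directions, and their squared norms are distributed as $(p,1-p)$, independently of the directions. Since $p$ and $1-p$ have the same law, every row is uniform. The base cases cost $O(d)$ in total, and each of the $\log_2m$ levels costs $O(m)$. ∎

**Proposition 1, claim 1.** The peak constraint holds because $|f|\le1$. With $u_i$ the rows of $\Phi$,
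$$\widehat x=\frac1K\sum_kq_\Phi(x_k)+\frac{G\sqrt d}{Kma_d\sqrt P}\Phi^\top Z,\qquad q_\Phi(x)=\frac{\sqrt d\,\|x\|}{ma_d}\sum_iu_i\,f\!\left(\frac{\sqrt d\langle u_i,x\rangle}{\|x\|}\right).$$
By rotation invariance, each term of the sum over $i$ has mean $a_dx/(\sqrt d\|x\|)$. Hence $\mathbb Eq_\Phi(x)=x$.

**Claim 2.** Let $\omega=\mathbb Ef(\zeta)^2$. Orthonormality gives $\mathbb E\|q_\Phi(x)\|^2=d\omega\|x\|^2/(ma_d^2)$. The EDs are independent given $\Phi$, so
$$\mathbb E\|\widehat x-\mathbb E[\widehat x\mid\Phi]\|^2\le\frac{G^2d}{Km}\cdot\frac{\omega+1/\mathtt{SNR}}{a_d^2}.$$
Let $e_d$ be the minimum value in the definition of $\gamma$. Then
$$1-e_d=2\gamma a_d-\gamma^2(\omega+1/\mathtt{SNR})\le\frac{a_d^2}{\omega+1/\mathtt{SNR}}.$$
It remains to show that $1-e_d\ge\alpha^\star$. For every $\nu$ and $t>0$, the definitions give
$$\mathbb E(\|z\|-t)_+^2+t\,\vartheta(t)=\nu(1-\alpha(t)).\tag{7}$$
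A standard normal variable can be written as $R\zeta$, where $R>0$ is independent of $\zeta$ and $\mathbb ER^2=1$. By (2) and (7),
$$1-\alpha^\star=\mathbb E\Big[R^2\Big((|\zeta|-\gamma^\star/R)_+^2+\frac{(\gamma^\star/R)^2}{\mathtt{SNR}}\Big)\Big]\ge e_d.$$

**Claim 3.** We use stratified sampling. Write $\Phi=\varphi(t)$, with $\varphi$ measurable and $t$ uniform on $[0,1]$. In round $i$, draw $t_i$ uniformly from $[(i-1)/n,i/n]$, independently across rounds. The average of the $n$ sketch laws is the law of $\Phi$. The averaged estimate is therefore unbiased, and its expected variance given the sketches is at most $\sigma^2/n$.

On matrices of operator norm at most one, $\Phi\mapsto q_\Phi(x)$ is Lipschitz with a constant $C$ that is uniform in $\|x\|\le G$. Let $\varphi_n$ be the average of $\varphi$ on each of the $n$ intervals. The conditional mean of the averaged estimate has variance at most $\epsilon_n/n$, where $\epsilon_n=C^2\int_0^1\|\varphi-\varphi_n\|^2$. Since $\varphi$ is square integrable, $\epsilon_n\to0$. ∎

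## Appendix B: Proof of Theorem 1

We reveal the updates one at a time and, between revelations, remove some of the channel noise. The estimation error is the sum of the resulting squared martingale increments. We show that each update, together with its share of the noise, contributes almost $d-\Gamma(\mathcal C_k,\lambda_k)$.

### 1) Preliminaries

We use three standard facts.

- **(F1)** By Talagrand's inequality [15], for a standard Gaussian $g$ and a random element $O$, there is a standard Gaussian $g'$ independent of $O$, on an extended probability space, with $\mathbb E\|g-g'\|^2\le2I(g;O)$. In particular, $\mathbb E\|\mathbb E[g\mid O]\|^2\le2I(g;O)$.
- **(F2)** Observing a vector of norm at most $r$ in independent $\mathcal N(0,vI)$ noise adds at most $r^2/(2v)$ nats of information.
- **(F3)** Let $S$ be bounded and $X$ square integrable. Let $R_\tau=\tau S+B_\tau$, where $B$ is an independent Brownian motion. If $\mathcal F_\tau$ is generated by initial information and $R_{[0,\tau]}$, the filtering equation [16] gives $\frac{d}{d\tau}\mathbb E\|\mathbb E[X\mid\mathcal F_\tau]\|^2=\mathbb E\|\operatorname{Cov}(X,S\mid\mathcal F_\tau)\|^2$ in integrated form.

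We also need two properties of $\Gamma$. First, Bessel's inequality gives $\|\mathbb E[sg^\top]\|\le r_k$ for any random $s\in\mathcal C_k$. Thus $\mathsf w(A\mathcal C_k)\le2r_k\|A\|$, and
$$0\le\Gamma_k:=\Gamma(\mathcal C_k,\lambda_k)\le r_k^2/\lambda_k\le\rho.\tag{8}$$
Second, if a random vector $\psi$ takes values in a fixed set $A\mathcal C+x_0$, then for every $c>0$,
$$\mathbb E\big[2\langle g,\psi\rangle-c\|\psi\|^2\big]-c\lambda\|A\|^2\le\Gamma(\mathcal C,\lambda)/c.\tag{9}$$
This follows from the definition of $\Gamma$, applied to $cA$ and $cx_0$.

### 2) Removing noise

Fix a protocol. Given $(U,Y)$, each $s_k$ is a function of $g_k$ alone. For $0<v\le N$, put $\tau=1/v-1/N$, take $R$ as in (F3), and define
$$Y^{(v)}=v\,(Y/N+R_\tau)=\frac vNY+\Big(1-\frac vN\Big)S+vB_\tau.\tag{10}$$
Let
$$\mathcal F_{k,v}=\sigma(U,Y,R_{[0,\tau]},g_1,\dots,g_k),\qquad V_k(v)=\mathbb E\|\mathbb E[X\mid\mathcal F_{k,v}]\|^2.$$
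The protocol's least error is $Kd-V_0(N)$, so we must bound $V_0(N)$.

By causality, the density of $Y$ given $U$ and the updates is proportional to $\exp(-\|Y-S\|^2/(2N))$. Observing $R_{[0,\tau]}$ multiplies the likelihood by $\exp(\langle R_\tau,S\rangle-\tau\|S\|^2/2)$. Hence the posterior of the unrevealed updates is their prior reweighted by
$$\exp\big(-\|Y^{(v)}-S\|^2/(2v)\big).\tag{11}$$
Feedback enters only through the dependence of the maps $g_j\mapsto s_j$ on $Y$.

Fix $k$ and $v$. Bayes' formula with weight (11) defines smooth functions $M,H:\mathbb R^m\to\mathbb R^d$, both determined by $(U,Y,g_1,\dots,g_{k-1})$, such that
$$\mathbb E\Big[\sum_{j\ge k}g_j\Bigm|\mathcal F_{k-1,v}\Big]=M(Y^{(v)}),\qquad \mathbb E\Big[\sum_{j>k}g_j\Bigm|\mathcal F_{k,v}\Big]=H(Y^{(v)}-s_k).$$
Orthogonality of martingale increments gives
$$\Delta_k(v):=V_k(v)-V_{k-1}(v)=\mathbb E\big\|g_k+H(Y^{(v)}-s_k)-M(Y^{(v)})\big\|^2.\tag{12}$$
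Differentiating Bayes' formula gives $\nabla M(Y^{(v)})=\operatorname{Cov}(X,S\mid\mathcal F_{k-1,v})/v$, which is square integrable because $S$ is bounded. By (F3),
$$J_k(v):=\mathbb E\|\nabla M(Y^{(v)})\|^2=-V_{k-1}'(v).\tag{13}$$

### 3) Information about one device

Let $O_k=(U,Y,(g_j)_{j\ne k})$. Given $U$ and all updates, compare the law of $Y$ with its law when ED $k$ is silent and the others follow their usual rules. The second law does not depend on $g_k$. By the chain rule, the relative entropy is at most $r_k^2/(2N)$. Therefore
$$I(g_k;O_k)\le r_k^2/(2N).\tag{14}$$
Given $O_k$, the vector $S-s_k$ is known and $R_\tau$ is sufficient for $R_{[0,\tau]}$. By (F2), $I(g_k;O_k,R_{[0,\tau]})\le r_k^2/(2v)$. Now (F1) and Cauchy–Schwarz give, for $0\le n\le K$,
$$V_n(v)-nd=\mathbb E\Big\|\sum_{j>n}\mathbb E[g_j\mid\mathcal F_{n,v}]\Big\|^2\le K\sum_j\frac{r_j^2}{v}\le\frac{K\rho N}{v}.\tag{15}$$

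Set $\varepsilon=(4\delta)^{1/6}$. If $\varepsilon>1/6$, then $12\delta^{1/6}>1$, and (15) with $n=0$, $v=N$ proves (4). From now on assume $\varepsilon\le1/6$, and put $c=1-3\varepsilon\ge1/2$.

### 4) The one-device inequality

**Lemma 2.** *For $\varepsilon N\le v\le(1-\varepsilon)N$,*
$$\Delta_k(v)+c\lambda_kJ_k(v)\ge d-\Gamma_k-8\varepsilon\rho.$$

*Proof.* Write $g,s,r,\lambda$ for $g_k,s_k,r_k,\lambda_k$. Put $b=\varepsilon N/4$ and $L=\lambda/\varepsilon^2$. Since $\lambda\le\varepsilon^6N/4$,
$$L\le\frac b2,\qquad\frac{L^2}{2b\varepsilon}\le\frac\lambda2\le c\lambda.\tag{16}$$

*Splitting the noise.* The vector $vB_\tau$ in (10) is independent of the whole protocol. Its variance per coordinate is $v(1-v/N)\ge2b$. On an extended space, write it as $\eta_0+\eta'+\eta''$, where the three terms are independent centered Gaussians, independent of the protocol, with variances at least $b$, exactly $L$ and exactly $b-L$, respectively. Define
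$$\eta=\eta'+\eta'',\qquad y_0=Y^{(v)}-\eta,\qquad O=(O_k,y_0),\qquad W=\eta'-s.$$
Then $(\eta',\eta'')$ is independent of $(O,g)$, and $O$ determines $M$ and $H$. Given $O_k$, observing $y_0$ is the same as observing $(1-v/N)s+\eta_0$. By (14) and (F2),
$$I(g;O,W)\le\frac{r^2}{2N}+\frac{r^2}{2b}+\frac{r^2}{2L}\le\frac{r^2}{L}.\tag{17}$$

*Linearizing $M$.* Condition on $O$ and expand $M(y_0+\eta)$ in Hermite polynomials of $\eta$. Let $M_0$ be the constant term and $p_n$ the squared $L^2$ norm of the degree-$n$ term. The linear term is $A\eta$, where $A=\mathbb E[\nabla M(Y^{(v)})\mid O]$. Moreover,
$$p_1=b\|A\|^2,\qquad\sum_nnp_n=b\,\mathbb E\big[\|\nabla M(Y^{(v)})\|^2\mid O\big].$$
Averaging over $\eta''$ keeps the terms orthogonal and multiplies $p_n$ by $(L/b)^n$. Thus
$$\mathbb E[M(Y^{(v)})\mid O,g,\eta']=M_0+A\eta'+e,$$
where $e$ is a function of $(O,\eta')$ with $\mathbb E[e\mid O,g]=0$, and
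$$\mathbb E\|e\|^2=\mathbb E\sum_{n\ge2}(L/b)^np_n\le\frac{L^2}{2b}\big(J_k(v)-\mathbb E\|A\|^2\big).\tag{18}$$

*Identifying a linear receiver.* Averaging $H(Y^{(v)}-s)=H(y_0+W+\eta'')$ over $\eta''$ gives a function $\bar H$ of $(O,W)$. Since $\eta'=W+s$,
$$\mathbb E\big[M(Y^{(v)})-H(Y^{(v)}-s)\mid O,g,\eta'\big]=\psi+e,\qquad\psi=As+(M_0+AW-\bar H).$$
All these terms are square integrable. Given $(O,W)$, the vector $\psi$ lies in a fixed translate of $A\mathcal C_k$.

Apply Jensen's inequality to (12) and use $\mathbb E\langle g,e\rangle=0$:
$$d-\Delta_k(v)\le2\mathbb E\langle g,\psi\rangle-\mathbb E\|\psi+e\|^2\le2\mathbb E\langle g,\psi\rangle-(1-\varepsilon)\mathbb E\|\psi\|^2+\frac{\mathbb E\|e\|^2}{\varepsilon}.$$
By (F1) and (17), there is a standard Gaussian $g'$ independent of $(O,W)$ with $\mathbb E\|g-g'\|^2\le2r^2/L\le2\varepsilon^2\rho$. Hence
$$2\mathbb E\langle g-g',\psi\rangle\le\varepsilon\,\mathbb E\|\psi\|^2+2\varepsilon\rho.$$
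Combining the last two displays with (16) and (18) yields
$$d-\Delta_k(v)-c\lambda J_k(v)\le\mathbb E\big[2\langle g',\psi\rangle-c\|\psi\|^2-c\lambda\|A\|^2\big]+2\varepsilon\rho.$$
Apply (9) conditionally on $(O,W)$. The right side is at most $\Gamma_k/c+2\varepsilon\rho$. Since $1/c\le1+6\varepsilon$, inequality (8) completes the proof. ∎

### 5) Summation

Let $E_1,\dots,E_K$ be independent unit-mean exponential variables. Set
$$v_0=(1-\varepsilon)N,\qquad v_k=v_{k-1}-c\lambda_kE_k,\qquad v_*=\varepsilon N.$$
Let $n$ be the number of indices $k\ge1$ with $v_k>v_*$. The functions $V_k$ are deterministic, and expectations in this step are over the $E_k$.

Given $v_{k-1}$, the density of $v_k$ at $v<v_{k-1}$ is $\Pr(v_k<v\mid v_{k-1})/(c\lambda_k)$. On the event $v_{k-1}>v_*$, identity (13) therefore gives
$$\mathbb E\big[V_{k-1}(\max(v_k,v_*))-V_{k-1}(v_{k-1})\mid v_{k-1}\big]=c\lambda_k\,\mathbb E\big[J_k(v_k)\mathbf 1_{v_k>v_*}\mid v_{k-1}\big].$$
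Add these noise increments and the increments $\Delta_k(v_k)$ for $k\le n$. The sum telescopes to $V_n(v_*)-V_0(v_0)$. This also holds when $n=K$, since $V_K\equiv Kd$. By Lemma 2,
$$\mathbb EV_n(v_*)-V_0(v_0)\ge\mathbb E\sum_{k\le n}(d-\Gamma_k-8\varepsilon\rho).$$
The difference $V_n(v_*)-nd$ vanishes when $n=K$, and otherwise is at most $K\rho/\varepsilon$ by (15). Chebyshev's inequality gives
$$\Pr(n<K)=\Pr\Big(c\sum_k\lambda_k(E_k-1)\ge\varepsilon N\Big)\le\frac\delta{\varepsilon^2}=\frac{\varepsilon^4}4.$$
Consequently,
$$V_0(N)\le V_0(v_0)\le\sum_k\Gamma_k+8K\rho\varepsilon+\frac{K\rho\varepsilon^3}4\le\sum_k\Gamma_k+12K\rho\,\delta^{1/6}.$$
This proves (4). Taking $\lambda_k=N/K$ gives the upper bound in (5).

For the lower bound, fix $A$ and $x_0$. Let each ED send a measurably chosen $s(g_k)\in\mathcal C$ that minimizes $\|g_k-As-x_0\|$, and let the PS output $A(Y-K\,\mathbb Es)$. The errors of the EDs are independent and centered. The total error is thus at most
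$$K\,\mathbb E\operatorname{dist}^2(g,A\mathcal C+x_0)+N\|A\|^2.$$
Taking the infimum over $A$ and $x_0$ finishes the proof. ∎

## Appendix C: Proof of Theorem 2

For a square matrix $F$ with singular values $\sigma_j$, put
$$\mathsf q(F)=\sum_j\big(1-(1-\sigma_j)_+^2\big).$$
Rotfel'd's inequality [17] states that $F\mapsto\sum_jq(\sigma_j)$ is subadditive whenever $q$ is concave and nondecreasing with $q(0)=0$. So $\mathsf q$ is subadditive. Also $2\operatorname{tr}F-\|F\|^2\le\mathsf q(F)$, since $\operatorname{tr}F\le\sum_j\sigma_j$.

Fix $x_0$. Write the point of $x_0+\sum_i\mathcal A_i$ nearest to $g$ as $x_0+\sum_ix_i(g)$, with measurable $x_i\in\mathcal A_i$. Realize $g=B_1$ for a Brownian motion $B$, and use the martingale representation
$$\bar x_i:=x_i-\mathbb Ex_i=\int_0^1F_i(t)\,dB_t.$$
Centering cannot increase the error. By the Itô isometry,
$$d-\mathbb E\operatorname{dist}^2\Big(g,x_0+\sum_i\mathcal A_i\Big)\le\mathbb E\int_0^1\Big(2\operatorname{tr}\sum_iF_i-\Big\|\sum_iF_i\Big\|^2\Big)dt\le\sum_i\mathbb E\int_0^1\mathsf q(F_i)\,dt.\tag{19}$$
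It remains to bound the $i$-th term by $\mathsf w(\mathcal A_i)$.

In a measurable singular value decomposition of $F_i$, replace each $\sigma_j$ by $\max(\sigma_j,1)$, and call the result $\widetilde F$. Then
$$\widetilde F\widetilde F^\top\succeq I,\qquad\|\widetilde F-F_i\|^2=d-\mathsf q(F_i).$$
Let $\widetilde g_t=\int_0^t\widetilde F\,dB$ and $h(y)=\operatorname{dist}^2(y,\mathcal A_i-\mathbb Ex_i)$. The function $h$ is convex, and hence so is $u(t,\cdot)=\mathbb Eh(\cdot+B_{1-t})$. By Itô's formula, $u(t,\widetilde g_t)$ has drift
$$\tfrac12\operatorname{tr}\big[(\widetilde F\widetilde F^\top-I)\nabla^2u\big]\ge0.$$
Since $u$ has quadratic growth and $\widetilde g$ is an $L^2$ martingale, this process is a submartingale. Therefore
$$d-\mathsf w(\mathcal A_i)\le\mathbb Eh(g)\le\mathbb Eh(\widetilde g_1)\le\mathbb E\|\widetilde g_1-\bar x_i\|^2=d-\mathbb E\int_0^1\mathsf q(F_i)\,dt.$$
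Together with (19), this proves the subadditivity of $\mathsf w$.

For $A=[A_1,\dots,A_n]$, we have $A\prod_i\mathcal B_i=\sum_iA_i\mathcal B_i$ and $\|A\|^2=\sum_i\|A_i\|^2$. The inequality for $\Gamma$ follows. If $\sum_im_i\le d$, the matrices $A_i$ can be rotated to have orthogonal ranges. The functional $\mathsf w$ is rotation invariant and additive over orthogonal subspaces, which gives equality. ∎

## Appendix D: Proofs of Theorem 3 and Its Corollaries

**Theorem 3.** Let $\mathcal B$ be the ball of radius $h_k$ in $\mathbb R^\nu$. The set $A\mathcal B$ is an ellipsoid with semiaxes $t_1,\dots,t_\nu$, and $\|A\|^2=\sum_it_i^2/h_k^2$. The offset $x_0=0$ is optimal by convexity and symmetry. Lagrange duality gives
$$\mathsf w(A\mathcal B)=\mathbb E\max_{\|x\|\le1}\sum_i(2t_iz_ix_i-t_i^2x_i^2)=\mathbb E\inf_{p>0}\Big(p+\sum_i\frac{t_i^2z_i^2}{t_i^2+p}\Big).$$
This is a concave, symmetric function of $(t_1^2,\dots,t_\nu^2)$. Equal semiaxes are therefore optimal, and
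$$\Gamma(\mathcal B,\lambda_k)=\max_{t\ge0}\Big\{\nu-\mathbb E(\|z\|-t)_+^2-\frac{\nu\lambda_kt^2}{h_k^2}\Big\}.$$
The objective is concave. By (1), its stationarity condition is $\vartheta(t)=t\,\vartheta(\gamma_k)/\gamma_k$, which holds at $t=\gamma_k$. By (7), the maximum equals $\nu\alpha(\gamma_k)$. Theorem 2 now gives $\Gamma_k=m\alpha(\gamma_k)$, and Theorem 1 gives the converse.

In the scheme of Section III-A, the clipping errors are independent and centered. Since $\nu a^2\lambda_k=\gamma_k\vartheta(\gamma_k)$, identity (7) shows that the total error is
$$K(d-m)+\frac m\nu\sum_k\big[\mathbb E(\|z\|-\gamma_k)_+^2+\nu a^2\lambda_k\big]=Kd-m\sum_k\alpha(\gamma_k).$$
For equal gains, $\lambda_k=N/K$, $\delta=1/K$ and $\rho=m\,\mathtt{SNR}$. ∎

**Corollary 1.** Equation (1) gives $\gamma_k=a_K\chi_k$, where $K^{-1}\sum_k\chi_k\vartheta(a_K\chi_k)=a_K/\mathtt{SNR}$. Monotonicity and the strong law give $a_K\to a_\infty>0$ and $K^{-1}\sum_k\alpha(\gamma_k)\to\mathbb E\alpha(a_\infty\chi)$. This proves achievability.

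For the converse, fix $t\in(0,1)$ and apply Theorem 1 with
$$\lambda_k'=(1-t)\lambda_k+tN\frac{\chi_k^2}{\sum_j\chi_j^2}.$$
By (9), $\Gamma(\mathcal C_k,\lambda_k')\le m\alpha(\gamma_k)/(1-t)$. Since $\lambda_k/N=\mathtt{SNR}\,\chi_k\vartheta(\gamma_k)/(Ka_K)$ and $\max_k\chi_k^2/K\to0$ almost surely, the new $\delta$ tends to zero. The new $\rho$ satisfies $\rho/m\le\mathtt{SNR}\sum_j\chi_j^2/(tK)$, which stays bounded. None of these per-use bounds depends on $m$ or $d$. Let $K\to\infty$ and then $t\to0$. ∎

**Corollary 2, lower bound.** Put $\lambda=N/K=P/\mathtt{SNR}$. For any encoder into the cube, each row of $B=\mathbb E[sg^\top]$ has norm at most $\sqrt{2P/\pi}$. Projecting the error onto linear functions of $g$ and then using convexity gives
$$\mathbb E\|g-As-x_0\|^2+\lambda\|A\|^2\ge\|I-AB\|^2+\lambda\|A\|^2\ge\sum_{i=1}^d\frac{\lambda}{\lambda+\sigma_i(B)^2}\ge\frac d{1+\frac2\pi\kappa\,\mathtt{SNR}}.$$
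Now apply (5).

**Corollary 2, upper bound.** Consider the following code for vectors $\|x\|\le R$, using $n$ symbols. Draw independent uniform unit vectors $u_i$, and set
$$s_i=\sqrt P\,\frac{\|x\|}R\operatorname{sign}\langle u_i,x\rangle,\qquad A=\frac{R\sqrt d}{n\sqrt P\,\mathbb E|\zeta|}\,[u_1,\dots,u_n].$$
The radial representation in Appendix A gives $\mathbb E|\zeta|\ge\sqrt{2/\pi}$. Thus $As$ is an average of $n$ independent vectors with mean $x$ and norm at most $R\sqrt{\pi d/2}$. It follows that
$$\mathbb E\|As-x\|^4=O\Big(\frac{R^4d^2}{n^2}\Big),\qquad\lambda\|A\|^2\le\frac{\pi R^2d}{2n\,\mathtt{SNR}}.$$

Use this code twice, with $n_2=\lceil m\kappa^{-1/4}\rceil$ and $n_1=m-n_2$. First encode $\mathrm{clip}_{R_1}(g)$, where $R_1^2=d$. This truncation has mean squared error at most $\operatorname{Var}\|g\|\le1$. The ED computes the residual $y=\mathrm{clip}_{R_1}(g)-A_1s^{(1)}$ and then encodes $\mathrm{clip}_{R_2}(y)$, where $R_2^2=d\kappa^{-1/2}$.

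The second truncation has mean squared error at most $\mathbb E\|y\|^4/R_2^2=O(d\kappa^{-3/2})$. The second code has error and noise penalty $O(d\kappa^{-5/4})$. The first noise penalty is at most $\frac{\pi d}{2\kappa\mathtt{SNR}}+O(d\kappa^{-5/4})$. Some fixed choice of directions is at least as good as the average, so
$$d-\Gamma\le\frac{\pi d}{2\kappa\,\mathtt{SNR}}+O(d\kappa^{-5/4}+1).$$
The lower bound in (5) completes the proof. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** Fix $n$ and group the rounds into batches of length $n$. In batch $j$, the EDs send their gradients at $w_j$ as in claim 3 of Proposition 1. This gives an unbiased estimate $\widehat x_j$ of $\nabla F(w_j)$. With $\Pi$ the projection onto $\mathcal W$, set
$$w_{j+1}=\Pi\Big(w_j-\frac{\widehat x_j}{\mu j}\Big).$$
Since $w^\star=\Pi(w^\star-\nabla F(w^\star)/(\mu j))$, the errors $e_j=\mathbb E\|w_j-w^\star\|^2$ satisfy
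$$e_{j+1}\le\Big(1-\frac2j+\frac{\beta^2}{\mu^2j^2}\Big)e_j+\frac{C_n}{j^2},\qquad C_n=\frac{\sigma^2+\epsilon_n}{n\mu^2}.$$
Strong convexity and the gradient bound give $\operatorname{diam}\mathcal W\le2G/\mu$, so $e_j$ is uniformly bounded. Multiplying the recursion by $j+1$ gives
$$(j+1)e_{j+1}\le\Big(1-\frac1j+O(j^{-2})\Big)je_j+\frac{C_n}j+O(j^{-2}).$$
Hence $\limsup_jje_j\le C_n$, uniformly over all instances. There are $\lfloor T/n\rfloor$ batches, so $\limsup_TT\mathcal R_T\le(\sigma^2+\epsilon_n)/\mu^2$. Let $n\to\infty$.

**Lower bound.** Fix $0<r<1$. Let $\xi$ have density $1+\langle\theta,\xi\rangle$ with respect to the uniform law on the unit sphere, where $\|\theta\|\le r$. Then $\mathbb E\xi=\theta/d$. Take
$$\ell(w;\xi)=\frac\mu2\|w\|^2-(1-r)G\langle\xi,w\rangle,\qquad\mathcal W=\{\|w\|\le rG/\mu\}.$$
These instances are admissible, and $w^\star=(1-r)G\theta/(\mu d)$.

Condition on $U$ and all earlier rounds. The current round is then a protocol in the sense of Section II. Under $\theta=0$, write $\xi_k=g_k/\|g_k\|$ with independent standard Gaussian vectors $g_k$. Their norms are independent of their directions and of $Y$, so
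$$\mathbb E_0[X\mid Y]=\mathbb E\|g\|\cdot\mathbb E_0\Big[\sum_k\xi_k\Bigm|Y\Big].$$
The Gaussian Poincaré inequality gives $(\mathbb E\|g\|)^2\ge d-1$. By (6),
$$\mathbb E_0\Big\|\mathbb E_0\Big[\sum_k\xi_k\Bigm|Y\Big]\Big\|^2\le\mathcal I_0:=\frac{Km\,(\alpha^\star+12\,\mathtt{SNR}\,K^{-1/6})}{d-1}.$$

Let $\Lambda_\theta=\prod_k(1+\langle\theta,\xi_k\rangle)$. The likelihood ratio of $Y$ is $\mathbb E_0[\Lambda_\theta\mid Y]$. We have $\Lambda_\theta\ge(1-r)^K$ and $\|\nabla\Lambda_\theta-\sum_k\xi_k\|\le K((1+r)^K-1)$. The trace of the Fisher information in this round is therefore
$$\mathbb E_0\frac{\|\mathbb E_0[\nabla\Lambda_\theta\mid Y]\|^2}{\mathbb E_0[\Lambda_\theta\mid Y]}\le\mathcal I_r:=\frac{\big(\sqrt{\mathcal I_0}+K((1+r)^K-1)\big)^2}{(1-r)^K}.$$
This bound holds for every protocol and history. The scores of successive rounds are martingale differences, so the whole transcript has Fisher information of trace at most $T\mathcal I_r$.

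Choose a smooth prior supported in $\{\|\theta\|<r\}$ whose Fisher information has finite trace $\mathcal J_r$. The likelihood ratios are positive polynomials in $\theta$, so the multivariate van Trees inequality [18] applies:
$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{d^2}{T\mathcal I_r+\mathcal J_r}.$$
Converting from $\theta$ to $w^\star$ gives
$$\liminf_{T\to\infty}T\mathcal R_T\ge\frac{(1-r)^2G^2}{\mu^2\mathcal I_r}.$$
Finally let $r\to0$, so that $\mathcal I_r\to\mathcal I_0$. ∎
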